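# The Exact Power of a Concurrent Program Logic with a History

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concurrent separation logic of Meyer, Wies, and Wolff reasons about computation histories in place of ghost code. It is known to be sound. We determine exactly what it proves: a triple is provable if and only if it remains valid when several threads may share one atomic step and new threads may enter whenever the precondition holds. For initial-state preconditions and stutter-invariant postconditions, it follows that the unchanged logic is complete for libraries that communicate by reads and writes, without ghost code or thread identifiers. The logic cannot verify a spin lock, even with ghost code. If each thread signs its updates from its first read-modify-write onward, it becomes complete for these specifications over all libraries. We also characterize the instruction sets for which the unchanged logic proves all valid state specifications. For such specifications and explicitly given finite data, provability is coNP-complete, even with recursive threads. Assertions are arbitrary sets of histories throughout.

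## 1 Introduction

A soundness theorem says that a proof can be trusted. It does not say what to conclude when no proof is found. The library may be wrong, the search may be too weak, or the logic may have no proof to offer. The distinction matters most for logics intended for automation.

We study this question for the logic of Meyer, Wies, and Wolff [2022]. It is an Owicki-Gries logic for unboundedly many identical threads, and its assertions are sets of computations. Its central theorem states that an interference-free derivation yields a valid Hoare triple. Later work adds temporal interpolation and proves it sound by showing that it can be eliminated [Meyer et al. 2023]. We strengthen the conclusion of the soundness theorem until the converse holds, and we derive completeness theorems from the resulting equivalence.

***Running Examples.*** Both examples use shared Boolean variables and a thread-local Boolean $r$, all initially $0$. Every thread runs the same code, $+$ is choice, and angle brackets denote an atomic command.

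$$
\begin{aligned}
\mathtt{race}\;&\triangleq\; x{:=}1\;+\;y{:=}1\;+\;\big(\mathtt{assume}(x{=}1\wedge y{=}0);\,z{:=}1\big)\;+\;\big(\mathtt{assume}(x{=}0\wedge y{=}1);\,r{:=}z\big)\\
\mathtt{spin}\;&\triangleq\; \langle\mathtt{assume}(\mathit{lock}{=}0);\,\mathit{lock}{:=}1\rangle;\;x{:=}1;\;r{:=}x;\;x{:=}0;\;\mathit{lock}{:=}0
\end{aligned}
$$

In `race`, only one of $x$ and $y$ is set first, so the two assumptions cannot both succeed in one execution. Hence $r=0$ on termination. In `spin`, mutual exclusion gives $r=1$ on termination. The logic proves the first fact and cannot prove the second.

***Contributions.*** Our first contribution is an exact characterization of provability (Theorem 4.2). It holds for all separation algebras, commands, and pre- and postconditions. The logic proves precisely the triples that are valid in a semantics with shared steps and late entry. Its soundness theorem therefore admits no stronger conclusion about triples.

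Our second contribution is completeness for ordinary validity (Theorem 5.2). We assume a stutter-invariant postcondition and a precondition that determines when the execution starts, such as a set of initial states. The unchanged logic is then complete for read/write libraries. An extension by *signed histories* is complete for all libraries, and it leaves a thread anonymous until that thread executes a command that cannot be repeated, such as a successful compare-and-set. The completeness theorems for Owicki-Gries reasoning that we know of rely on auxiliary variables or on histories that attribute every step (§8).

Our third contribution is the boundary of completeness for the unchanged logic. Ghost code does not repair the failure on `spin` (Proposition 6.1). The logic proves all valid state specifications over an instruction set if and only if that set satisfies a pumping condition (Theorem 6.3).

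Our fourth contribution is a decision procedure. For state specifications and explicitly given finite data, provability in the unchanged logic is coNP-complete (Theorem 7.1). This includes recursive threads, for which validity is undecidable.

Like the original soundness theorem, our results treat predicates semantically. They do not extend to the fragment of positive now and past predicates (Proposition 6.4). We make no claim about the linearizability tokens of the original logic or about its implementation.

## 2 Overview

***What Histories Can Tell.*** Let $\Diamond p$ say that $p$ holds now or held earlier. For `race`, put $X\triangleq\Diamond(x{=}1\wedge y{=}0)$, $Y\triangleq\Diamond(x{=}0\wedge y{=}1)$, and

$$J\;\triangleq\; r{=}0\;\wedge\;\neg(X\wedge Y)\;\wedge\;(X\Rightarrow x{=}1)\;\wedge\;(Y\Rightarrow y{=}1)\;\wedge\;(z{=}1\Rightarrow X).$$

We assert $J\wedge X$ before $z{:=}1$, $J\wedge Y$ before $r{:=}z$, and $J$ elsewhere. The write to $x$ can establish $X$ only if $y=0$, and then $Y$ is false. The write to $y$ is symmetric, and the write to $z$ is guarded by $X$. So the assertions are interference-free, and $J\wedge Y$ implies $z=0$.

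***What Histories Cannot Tell.*** The interference check compares two threads that have seen the same sequence of global states. Nothing prevents both from taking credit for the same change in that sequence. In `spin`, both may believe that they changed $\mathit{lock}$ from $0$ to $1$. Every proof therefore also covers executions in which the two threads acquire the lock in one shared step.

Sharing is harmless for a plain write. One thread performs the write, and the others repeat it immediately afterwards. This is why the logic is complete for read/write libraries.

***Signing Steps.*** To prevent the sharing of a step, we record its author in the history. In `spin`, a thread can then assert that the lock is held and that the latest acquisition bears its own name. No two threads satisfy this assertion over the same history.

It is not enough to sign only the read-modify-write steps. Suppose two threads win the only two tickets, and each may then set one of three flags. If the flag updates are anonymous, each winner can attribute the first two of them to the other winner and set the third flag itself. We therefore let a thread that has signed once sign all its later updates. Its earlier steps may stay anonymous, because another thread could have performed them equally well.

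## 3 Programming Model

We use the model of Meyer et al. [2022] and add signatures to it.

***States and Commands.*** States form a separation algebra $(\Sigma,*,\mathsf{emp})$ with $\Sigma\subseteq G\times L$. A state $(g,l)$ has a global and a local component, and composition is componentwise. A command $c$ maps a state $s$ to a set $[\![c]\!](s)\subseteq\Sigma$ or aborts on $s$. We write $s\xrightarrow{c}s'$ if $c$ does not abort on $s$ and $s'\in[\![c]\!](s)$. Commands are local:

> **(LocCom)** If $c$ does not abort on $s_1$ and $s_1*s_2$ is defined, then $c$ does not abort on $s_1*s_2$, and $[\![c]\!](s_1*s_2)\subseteq[\![c]\!](s_1)*\{s_2\}$.

A command is *quiet* if it never changes the global state.

Programs over plain variables are an instance of this model. Adjoin a unit to each of $G$ and $L$, leave all other products undefined, and let commands other than `skip` abort on states with a unit component. Our examples and §§6–7 use this instance, with preconditions that exclude the units.

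A library is given by code $\mathtt{st}::=c\mid \mathtt{st}+\mathtt{st}\mid \mathtt{st};\mathtt{st}\mid \mathtt{st}^*$. Read as a regular expression, the code denotes a nonempty language $\mathsf{Lang}(\mathtt{st})$ of command sequences. We write $\mathsf{Pre}(\mathtt{st})$ for its set of prefixes.

***Histories.*** Fix a set $K$ of *signed commands*. A *history* $h$ consists of an *owner* $i\in\mathbb N$ and a sequence

$$(g_0,m_0,l_0)\cdots(g_n,m_n,l_n)$$

with $g_t\in G$, $l_t\in L$, and *marks* $m_t\in\mathbb N\cup\{\bot\}$. Its *public part* is the sequence of pairs $(g_t,m_t)$. Its *erasure* $\mathsf{er}(h)$ is the sequence of pairs $(g_t,l_t)$. It is *well-formed* if $\mathsf{er}(h)\in\Sigma^+$. We write $h[t]$ for the prefix ending at position $t$.

Position $t$ is *unmarked* if $m_t=\bot$. A position $t>0$ is *silent* if it is unmarked and $g_t=g_{t-1}$. For $a\subseteq\Sigma^+$, let $a^\circ$ be the set of histories, with any owner, whose positions are all unmarked and whose erasure is in $a$.

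A command marks its step as follows:

$$\mathsf{mark}(c,h)\triangleq\begin{cases} i&\text{if }c\in K,\text{ or if }c\text{ is not quiet and }i\text{ occurs as a mark in }h,\\ \bot&\text{otherwise.}\end{cases}$$

We write $h\xrightarrow{c}h\cdot(g',\mathsf{mark}(c,h),l')$ if $(g_n,l_n)\xrightarrow{c}(g',l')$. A thread that waits during a step $(g',m)$ of the environment obtains the history $h\triangleleft(g',m)\triangleq h\cdot(g',m,l_n)$.

***Runs.*** Fix code $\mathtt{st}$ and a precondition $a\subseteq\Sigma^+$. A trace describes one thread.

**Definition 3.1.** A *trace* consists of a history $h$ with last position $n$, an *entry* $e\le n$, and a partial map $\kappa$ from $\{e+1,\dots,n\}$ to commands. It *acts* at the positions in the domain of $\kappa$, and its *word* lists the corresponding commands in order. We require:

- **(T1)** $h[e]\in a^\circ$.
- **(T2)** The word is in $\mathsf{Pre}(\mathtt{st})$.
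- **(T3)** If the trace acts at $t$, then $h[t-1]\xrightarrow{\kappa(t)}h[t]$.
- **(T4)** At every other position $t>e$ it *waits*: $l_t=l_{t-1}$, and $m_t$ is not its owner.

**Definition 3.2.** A *run* is a finite nonempty set of traces with distinct owners and the same public part, such that some trace acts at every non-silent position after the earliest entry. The earliest entry is the *start* of the run. The run is *interleaved* if all entries coincide and no two traces act at the same position.

Let $b\subseteq\Sigma^+$ be a postcondition. A trace with history $h$ and word $w$ *fails* if one of the following holds:

- $h$ is not well-formed;
- some $c$ with $wc\in\mathsf{Pre}(\mathtt{st})$ aborts on the last state of $h$;
- $w\in\mathsf{Lang}(\mathtt{st})$ and $\mathsf{er}(h)\notin b$.

**Definition 3.3.** We write $\models\{a\}\,\mathtt{st}\,\{b\}$ if no interleaved run contains a failing trace. We write $\models_K\{a\}\,\mathtt{st}\,\{b\}$ if no run at all contains one.

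The relation $\models$ is ordinary validity. It does not depend on $K$, because the marks of an interleaved run can be recomputed from who acts at each position.

Two conventions deserve mention. We count aborts and ill-formed states as failures. Also, the small-step semantics of Meyer et al. encodes control flow and termination by `skip`, whereas we use command sequences. The resulting computations differ only by repeated states. This is immaterial if $b$ is *stutter-invariant*, meaning that $\sigma s\sigma'\in b$ if and only if $\sigma ss\sigma'\in b$. Boolean combinations of *now predicates* $\_p\triangleq\Sigma^*p$ and *past predicates* $\Diamond p\triangleq\Sigma^*p\,\Sigma^*$ are stutter-invariant.

## 4 Owicki-Gries with Signed Histories

***Predicates.*** A *predicate* is a set of well-formed histories. Two histories compose if they have the same owner and the same marks and their states compose at every position. This defines $*$ on predicates. A predicate $f$ is *frameable* if, for every $h\in f$ with last global state $g$, it contains $h\triangleleft(g,\bot)$ and all histories $h\triangleleft(g,\mathsf{mark}(c,h))$.

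We write $[\![c]\!](d)\subseteq d'$ if $c$ aborts on no last state of a history in $d$ and all $c$-successors of histories in $d$ lie in $d'$. Let $\mathsf{inter}(d,c)\triangleq\{(d,c)\}$ if one of these successors ends in a non-silent position, and $\mathsf{inter}(d,c)\triangleq\varnothing$ otherwise.

***Program Logic.*** The rules are those of Meyer et al. [2022]. A judgment collects a set $\mathbb P$ of predicates and a set $\mathbb I$ of interferences. In the frame rule, $*\,f$ is applied to every predicate in these sets.

$$
\frac{[\![c]\!](d)\subseteq d'}{\{d'\},\mathsf{inter}(d,c)\Vdash\{d\}\,c\,\{d'\}}\;(\text{com})
\qquad
\frac{d\subseteq d_1\quad \mathbb P,\mathbb I\Vdash\{d_1\}\,\mathtt{st}\,\{d_2\}\quad d_2\subseteq d'}{\mathbb P\cup\mathbb P',\mathbb I\cup\mathbb I'\Vdash\{d\}\,\mathtt{st}\,\{d'\}}\;(\text{infer})
$$

$$
\frac{\mathbb P_1,\mathbb I_1\Vdash\{d\}\,\mathtt{st}_1\,\{d'\}\quad \mathbb P_2,\mathbb I_2\Vdash\{d'\}\,\mathtt{st}_2\,\{d''\}}{\{d'\}\cup\mathbb P_1\cup\mathbb P_2,\mathbb I_1\cup\mathbb I_2\Vdash\{d\}\,\mathtt{st}_1;\mathtt{st}_2\,\{d''\}}\;(\text{seq})
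\qquad
\frac{\mathbb P,\mathbb I\Vdash\{d\}\,\mathtt{st}\,\{d\}}{\{d\}\cup\mathbb P,\mathbb I\Vdash\{d\}\,\mathtt{st}^*\,\{d\}}\;(\text{loop})
$$

$$
\frac{\mathbb P_j,\mathbb I_j\Vdash\{d\}\,\mathtt{st}_j\,\{d'\}\quad(j=1,2)}{\mathbb P_1\cup\mathbb P_2,\mathbb I_1\cup\mathbb I_2\Vdash\{d\}\,\mathtt{st}_1+\mathtt{st}_2\,\{d'\}}\;(\text{choice})
\qquad
\frac{\mathbb P,\mathbb I\Vdash\{d\}\,\mathtt{st}\,\{d'\}\quad f\text{ frameable}}{\mathbb P*f,\mathbb I*f\Vdash\{d*f\}\,\mathtt{st}\,\{d'*f\}}\;(\text{frame})
$$

***Interference.*** The set $\mathbb P$ is *interference-free* under $\mathbb I$ if every $d\in\mathbb P$ and every $h\in d$ satisfy:

- **(I1)** $h\triangleleft(g,\bot)\in d$, where $g$ is the last global state of $h$.
- **(I2)** Suppose $(o,c)\in\mathbb I$, and $h_1\in o$ has the same public part as $h$ but a different owner. If $h_1\xrightarrow{c}h_1\cdot(g',m,l')$, then $h\triangleleft(g',m)\in d$.

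**Definition 4.1.** We write $\vdash_K\{a\}\,\mathtt{st}\,\{b\}$ if there is a derivation of $\mathbb P,\mathbb I\Vdash\{d\}\,\mathtt{st}\,\{d'\}$ such that $a^\circ\subseteq d\in\mathbb P$, $\mathsf{er}(d')\subseteq b$, and $\mathbb P$ is interference-free under $\mathbb I$. We write $\vdash\{a\}\,\mathtt{st}\,\{b\}$ if there is such a derivation for $K=\varnothing$ in which every predicate has the form $x^\circ$ with $x\subseteq\Sigma^+$.

The relation $\vdash$ is provability in the unchanged logic, where the precondition may be weakened before it is checked for interference. Indeed, owners and marks carry no information in a predicate $x^\circ$, and the restriction on owners in (I2) has no effect. Condition (I1) becomes frameability, which Meyer et al. [2023] assume of all predicates. It accounts for steps of other threads that leave the global state unchanged.

**Theorem 4.2 (Exactness).** *For all $a,b\subseteq\Sigma^+$, all code $\mathtt{st}$, and all $K$,*

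$$\vdash_K\{a\}\,\mathtt{st}\,\{b\}\iff\;\models_K\{a\}\,\mathtt{st}\,\{b\}.$$

*Moreover, $\vdash\{a\}\,\mathtt{st}\,\{b\}$ if and only if $\models_\varnothing\{a\}\,\mathtt{st}\,\{b\}$.*

Since interleaved runs are runs, the original soundness theorem follows, under the conventions above. The proof is in Appendix A. Its central step shows that any two threads compared by the interference check can coexist.

**Lemma 4.3 (Amalgamation).** *Let $\tau$ and $\tau'$ be traces with the same public part and different owners. If each belongs to some run, then some run contains both.*

The difficulty is that the run containing $\tau$ may depend on another behavior of the owner of $\tau'$. We hand the signed steps of that behavior to $\tau'$ and its anonymous updates to a fresh thread. The definition of $\mathsf{mark}$ ensures that the anonymous updates come first, so the fresh thread can stop before it would have to sign.

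## 5 Completeness

We now give conditions under which $\models_K$ and $\models$ coincide. One condition excludes late entry, and the other makes shared steps harmless.

**Definition 5.1.** A precondition $a$ is *anchored* if no sequence of global states of a computation in $a$ is a proper prefix of another such sequence. A command $c$ is *repeatable* if $(g,l)\xrightarrow{c}(g',l')$ implies $(g',l)\xrightarrow{c}(g',l')$.

Every set $p\subseteq\Sigma$ of initial states, viewed as computations of length one, is anchored. Any precondition can be anchored without affecting validity: store the length of the initial computation in a logical variable that belongs to the global state and never changes.

Quiet commands, including reads and assumptions, are repeatable. So are writes to shared variables, including atomic writes to several variables, when the addresses and values are computed from the local state. A compare-and-set that changes a value is not repeatable. Commands that transfer ownership of memory need not be repeatable either.

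**Theorem 5.2 (Soundness and Completeness).** *Let $a$ be anchored, let $b$ be stutter-invariant, and let every command of $\mathtt{st}$ outside $K$ be repeatable. Then*

$$\vdash_K\{a\}\,\mathtt{st}\,\{b\}\iff\;\models\{a\}\,\mathtt{st}\,\{b\}.$$

*If all commands of $\mathtt{st}$ are repeatable, both sides are equivalent to $\vdash\{a\}\,\mathtt{st}\,\{b\}$.*

Taking for $K$ the set of all non-repeatable commands gives a single logic that is complete, for these specifications, over every library. The code is not instrumented, and the assertions refer only to the past and present. The proof is in Appendix B.

## 6 Limits of the Unchanged Logic

A *state specification* is a triple $\{p\}\,\mathtt{st}\,\{\_q\}$ with $p,q\subseteq\Sigma$. The proofs for this section are in Appendix C.

***Ghost Code.*** A *ghost extension* of a triple adds components to the global and local states, and it may insert `skip` commands. It then replaces each occurrence of a command $c$ by a command $\hat c$. Whenever $s\xrightarrow{c}s'$, every extension of $s$ must have a $\hat c$-successor that extends $s'$. Every computation in the old precondition must have an extension in the new one. The postcondition ignores the added components.

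**Proposition 6.1.** *The triple for `spin` with postcondition $r=1$ is valid, but no ghost extension of it is provable in $\vdash$.*

In particular, drawing thread identifiers from a ghost counter does not help. Two threads that share the step draw the same identifier. The proposition also shows that the conclusion of Theorem 4.2 is strictly stronger than validity.

***Instruction Sets.*** Let $O$ be the state space of a shared object. An *action* is a relation $\alpha\subseteq O\times O$, and an *instruction set* $A$ is a set of actions. An instruction that returns a result contributes one action for each result.

A library *over $A$* has global states $(o,\mu)$, where $o\in O$ and $\mu$ is a valuation of registers. Its local states are arbitrary. Its commands do not abort, and each is a union of *elementary transitions*. An elementary transition changes the local state from a fixed $l$ to a fixed $l'$ and does one of three things:

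- it tests a condition on the global state;
- it writes a fixed value to a fixed register;
- it changes the object along a fixed $\alpha\in A$, and is enabled whenever $\alpha$ permits a move.

**Definition 6.2.** The instruction set $A$ is *pumpable* if the following holds for all $o\ne o'$, all finite nonempty $F\subseteq A$ with $(o,o')\in\bigcap F$, and all $n\ge1$. There is a sequence of actions from $F$ that can lead from $o$ to $o'$ and contains each of them at least $n$ times.

**Theorem 6.3 (Dichotomy).** *The logic $\vdash$ proves every valid state specification of every library over $A$ if and only if $A$ is pumpable.*

The updates $o:=\max(o,v)$ without a result form a pumpable instruction set. So does increment modulo $m\ge2$ without a result, although it is not repeatable. No instruction set is pumpable if it contains increment on $\mathbb N$ or a successful compare-and-set between distinct values.

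***Positive Assertions.*** Our proof of `race` negates a conjunction of past predicates. Something beyond the positive fragment is necessary.

**Proposition 6.4.** *The triple for `race` with postcondition $r=0$ has no proof in $\vdash$ in which all members of $\mathbb P$ are built from now and past predicates by unions, intersections, and $*$.*

Thus history predicates prove more state specifications than now predicates do, already for read/write libraries.

## 7 Deciding Provability

A *finite-data library* has a finite set $G$ of global states and local states $Z\times\Gamma^*$, where the control states $Z$ and the stack alphabet $\Gamma$ are finite. A command is a finite set of pushdown rules $(g,z,\gamma)\to(g',z',w)$ with $w\in\Gamma^*$, and it does not abort. The precondition $p$ is a subset of $G\times Z$, with a fixed initial stack symbol. The postcondition $q$ depends only on $G\times Z$. All these sets are listed explicitly in the input. Commands may be arbitrary read-modify-write operations.

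Under interleaving, safety for such systems is undecidable [Ramalingam 2000]. Without stacks it is EXPSPACE-complete (see [Esparza 2014]). Provability is much easier, although it quantifies over arbitrary sets of histories.

**Theorem 7.1.** *Deciding $\vdash\{p\}\,\mathtt{st}\,\{\_q\}$ for explicitly given finite-data libraries is coNP-complete. Hardness holds without stacks.*

By Theorem 4.2, it suffices to look for a failing run. Once the global history is fixed, the threads of a run can be found independently of one another. We guess a polynomial-size description of that history and check it with sequential reachability queries. The proof is in Appendix D.

## 8 Related Work

***Program Logics with History.*** The proof rules, the history separation algebra, and frameability are due to Meyer et al. [2022]. Their later work [2023] adds temporal interpolation. Earlier separation logics with histories include HLRG [Fu et al. 2010] and the subjective histories of Sergey et al. [2015], which distinguish a thread's own contribution from that of its environment. Theorem 4.2 determines what is lost when that distinction is absent.

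***Completeness.*** The Owicki-Gries method [1976] is complete with auxiliary variables [Owicki 1975; Apt 1981]. Prensa Nieto [2001] extends this to parameterized programs with indexed threads. Soundararajan [1984] reasons with histories that attribute steps, as do the proof systems based on Aczel traces [de Roever et al. 2001]. The idea of signing comes from this tradition. The case of Theorem 5.2 in which every command is signed is essentially the classical argument, and the use of reachability predicates as assertions is standard. We add the exact analysis of anonymous and partly signed histories and its consequences.

Iris is complete for the safety of closed programs [Hostert et al. 2026]. Zhang et al. [2026] derive logically atomic specifications from linearizability. These results concern a richer language and a logic with ghost state, and the latter also uses prophecy variables.

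***Thread-Modular Verification.*** For state assertions, thread-modular model checking [Flanagan and Qadeer 2003] is characterized as a Cartesian abstraction [Malkis et al. 2006]. Hoenicke et al. [2017] gain precision from assertions about several threads. We keep one thread per assertion and characterize the precision gained from histories.

***Anonymous Processes.*** Repeating a write immediately after it occurs is the cloning argument of Fich et al. [1998] and the copycat lemma of Esparza et al. [2013]. We use it in Theorem 5.2. Eichler et al. [2024] give a general condition under which it suffices to know which local states are occupied. The positive half of Theorem 6.3 is an argument of this kind. The upper bound in Theorem 7.1 adapts the first-write technique of Esparza et al., who also treat pushdown processes. These works decide reachability in restricted communication models. We use their ideas to determine what a program logic proves, including for libraries with read-modify-write commands.

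## A Proof of Theorem 4.2: Exactness

### A.1 Soundness

We first extract from a derivation an annotation for each command sequence. Say that $\mathbb I$ *covers* $(d,c)$ if $\mathsf{inter}(d,c)=\varnothing$ or there is $(o,c)\in\mathbb I$ with $d\subseteq o$. A *chain* for $c_1\cdots c_k$ from $d$ to $d'$ is a sequence $d_0,\dots,d_k$ with $d_0=d$ and $d_k\subseteq d'$ such that, for $1\le j\le k$,

$$d_j\in\mathbb P,\qquad [\![c_j]\!](d_{j-1})\subseteq d_j,\qquad \mathbb I\text{ covers }(d_{j-1},c_j).$$

**Lemma A.1.** *If $\mathbb P,\mathbb I\Vdash\{d\}\,\mathtt{st}\,\{d'\}$, then every word of $\mathsf{Lang}(\mathtt{st})$ has a chain from $d$ to $d'$.*

*Proof.* We use induction on the derivation. A chain remains a chain if we shrink its first predicate or enlarge $d'$, $\mathbb P$, or $\mathbb I$. This handles (infer) and (choice). It also lets us concatenate a chain to $d'$ with a chain from $d'$, which handles (seq). For (loop), we concatenate one chain per iteration, and the empty word has the chain consisting of $d$ alone. Rule (com) supplies its chain directly.

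For (frame), we replace every $d_j$ by $d_j*f$. Let $h=h_1*h_2$ with $h_1\in d_{j-1}$ and $h_2\in f$. The three histories have the same owner and marks, so $\mathsf{mark}(c_j,\cdot)$ has the same value $m$ on all of them. By (LocCom), $c_j$ does not abort on the last state of $h$, and every successor of $h$ has the form

$$h_1'*\big(h_2\triangleleft(g_2,m)\big),$$

where $h_1\xrightarrow{c_j}h_1'$ and $g_2$ is the last global state of $h_2$. This history lies in $d_j*f$ because $f$ is frameable.

If $h_1'$ ends in a silent position, so does the product. Hence $\mathsf{inter}(d_{j-1}*f,c_j)\ne\varnothing$ implies $\mathsf{inter}(d_{j-1},c_j)\ne\varnothing$. In that case $d_{j-1}\subseteq o$ for some $(o,c_j)\in\mathbb I$, and so $d_{j-1}*f\subseteq o*f$. Thus $\mathbb I*f$ covers $(d_{j-1}*f,c_j)$. ∎

**Lemma A.2.** *Consider a derivation as in Definition 4.1 and a run. For each trace $\tau$ of the run, choose a word of $\mathsf{Lang}(\mathtt{st})$ that extends the word of $\tau$, and a chain $d^\tau_0,d^\tau_1,\dots$ for it. Let $h_\tau$ be the history of $\tau$. Then $h_\tau[t]\in d^\tau_k$ for every position $t$ from the entry of $\tau$ onward, where $k$ counts the positions up to $t$ at which $\tau$ acts.*

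*Proof.* All predicates of the chains are in $\mathbb P$, since $d\in\mathbb P$. We use induction on $t$, for all traces at once. At the entry of $\tau$, the claim follows from (T1) and $a^\circ\subseteq d$. If $\tau$ acts at $t$, it follows from the chain condition.

Otherwise $h_\tau[t]=h_\tau[t-1]\triangleleft(g_t,m_t)$. If $t$ is silent, we apply (I1). If not, another trace $\tau'$ acts at $t$, with some command $c$. By induction, $h_{\tau'}[t-1]$ lies in the predicate that precedes this command in its chain. The step is not silent, so that predicate is contained in some $o$ with $(o,c)\in\mathbb I$. The histories $h_\tau[t-1]$ and $h_{\tau'}[t-1]$ have the same public part and different owners, and (I2) gives the claim. ∎

*Proof of Theorem 4.2, from provability to validity.* Let $\tau$ be a trace of a run, with history $h$ and word $w$. By Lemmas A.1 and A.2, $h$ belongs to a predicate and is therefore well-formed.

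If $wc\in\mathsf{Pre}(\mathtt{st})$, choose for $\tau$ a word extending $wc$. Then $h\in d^\tau_{|w|}$, and the chain condition shows that $c$ does not abort. If $w\in\mathsf{Lang}(\mathtt{st})$, choose $w$ itself. Then $h\in d'$, and so $\mathsf{er}(h)\in b$. Hence $\tau$ does not fail. The claim for $\vdash$ follows because $\vdash$ implies $\vdash_\varnothing$. ∎

### A.2 Amalgamation

*Proof of Lemma 4.3.* Every trace with owner $j$ has the following two properties.

1. It acts at every position marked $j$. This follows from (T1) and (T4).
2. If it acts at a non-silent position that is not marked $j$, then this position is unmarked and precedes all positions marked $j$. Indeed, its steps are marked $j$ or $\bot$. After a mark $j$, an unmarked step must use a quiet command and is therefore silent.

Let $\rho\ni\tau$ and $\rho'\ni\tau'$ be runs. By symmetry, assume that $\rho$ starts no later than $\rho'$. Then the entry of $\tau'$ is not before the start of $\rho$. Let $j$ be the owner of $\tau'$. If $\rho$ has no trace with owner $j$, then $\rho\cup\{\tau'\}$ is a run.

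Otherwise, let $\sigma\in\rho$ have owner $j$, and note that $\sigma\ne\tau$. Let $x$ be the first position marked $j$, or $\infty$ if there is none. By (T1), $x$ lies after the entry of $\sigma$. Choose a number $k$ that is neither an owner in $\rho$ nor a mark. Define $\sigma^*$ to have owner $k$ and the same public part and entry as $\sigma$. Before $x$, it has the local states and commands of $\sigma$. From $x$ onward, it waits.

We check that $\sigma^*$ is a trace. Condition (T1) does not depend on the owner. The word of $\sigma^*$ is a prefix of that of $\sigma$, which gives (T2). The steps of $\sigma$ before $x$ are unmarked, so their commands are outside $K$. As $k$ never occurs as a mark, these commands also produce the mark $\bot$ for $\sigma^*$. This gives (T3), and the choice of $k$ gives (T4).

The set $(\rho\setminus\{\sigma\})\cup\{\sigma^*,\tau'\}$ has distinct owners and the same start as $\rho$. Consider a non-silent position at which $\sigma$ acts. If it is marked $j$, then $\tau'$ acts there by property 1. Otherwise it precedes $x$ by property 2, and $\sigma^*$ acts there. So the set is a run, and it contains $\tau$ and $\tau'$. ∎

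### A.3 Construction of the Derivation

Definition 3.2 allows us to extend a run by one position in two ways.

- **(E1)** All traces wait at a new silent position.
- **(E2)** One trace, with history $h$ and word $w$, takes a step $h\xrightarrow{c}h'$ with $wc\in\mathsf{Pre}(\mathtt{st})$, and all others wait.

In (E2), the new mark is $\bot$ or the owner of $h$, so the other traces satisfy (T4).

*Proof of Theorem 4.2, from validity to provability.* Assume $\models_K\{a\}\,\mathtt{st}\,\{b\}$. For $W\subseteq\mathsf{Pre}(\mathtt{st})$, let $R(W)$ be the set of histories of those traces that belong to some run and have their word in $W$. No such trace fails, so $R(W)$ is a predicate. Put

$$\mathbb P\triangleq\{R(W)\mid W\subseteq\mathsf{Pre}(\mathtt{st})\},\qquad \mathbb I\triangleq\{(R(W),c)\mid Wc\subseteq\mathsf{Pre}(\mathtt{st})\}.$$

We show by induction on code $\mathtt{s}$ that $W\cdot\mathsf{Lang}(\mathtt s)\subseteq\mathsf{Pre}(\mathtt{st})$ implies

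$$\mathbb P,\mathbb I\Vdash\{R(W)\}\;\mathtt s\;\{R(W\cdot\mathsf{Lang}(\mathtt s))\}.$$

- For a command $c$, there is no abort because no trace of a run fails. By (E2), $[\![c]\!](R(W))\subseteq R(Wc)$. Apply (com) and (infer).
- For $\mathtt s_1;\mathtt s_2$, use the induction hypothesis for $\mathtt s_1$ with $W$ and for $\mathtt s_2$ with $W\cdot\mathsf{Lang}(\mathtt s_1)$. The latter set lies in $\mathsf{Pre}(\mathtt{st})$ because $\mathsf{Lang}(\mathtt s_2)$ is nonempty. Apply (seq).
- For $\mathtt s_1+\mathtt s_2$, use the induction hypothesis for both branches, weaken the postconditions by (infer), and apply (choice).
- For $\mathtt s_1^*$, let $V\triangleq W\cdot\mathsf{Lang}(\mathtt s_1)^*$. Then $W\subseteq V$ and $V\cdot\mathsf{Lang}(\mathtt s_1)\subseteq V$. By induction and (infer), $R(V)$ is an invariant. Apply (loop) and (infer).

We obtain $\mathbb P,\mathbb I\Vdash\{R(\{\varepsilon\})\}\,\mathtt{st}\,\{R(\mathsf{Lang}(\mathtt{st}))\}$. Each history in $a^\circ$ forms a run on its own, with entry at its last position. Hence $a^\circ\subseteq R(\{\varepsilon\})\in\mathbb P$. Since no trace of a run fails, $\mathsf{er}(R(\mathsf{Lang}(\mathtt{st})))\subseteq b$.

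Condition (I1) follows from (E1). For (I2), let $h\in R(V)$, let $(R(W),c)\in\mathbb I$ with $Wc\subseteq\mathsf{Pre}(\mathtt{st})$, and let $h_1\in R(W)$ have the same public part as $h$ and a different owner. By Lemma 4.3, traces witnessing these two memberships lie in a common run. If $h_1\xrightarrow{c}h_1\cdot(g',m,l')$, extend that run by (E2). This shows $h\triangleleft(g',m)\in R(V)$. We have proved $\vdash_K\{a\}\,\mathtt{st}\,\{b\}$.

Finally, let $K=\varnothing$. Then no run has a marked position, since the first one would have to come from a command in $K$. Permuting the owners thus maps runs to runs. It follows that $R(W)=\mathsf{er}(R(W))^\circ$ for all $W$, and the same derivation establishes $\vdash\{a\}\,\mathtt{st}\,\{b\}$. ∎

## B Proofs of Section 5

*Proof of Theorem 5.2.* By Theorem 4.2, it suffices to turn a run with a failing trace $\tau$ into an interleaved run with a failing trace. As $a$ is anchored, all entries of the run coincide.

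Suppose that traces $\tau_1,\dots,\tau_k$ with $k\ge2$ act at position $t$. If $\tau$ is among them, let it be $\tau_1$. The mark of a step is $\bot$ or its author, and the owners are distinct. So $m_t=\bot$. The commands $c_1,\dots,c_k$ executed at $t$ are therefore outside $K$ and hence repeatable. Write the steps as $(g,l_j)\xrightarrow{c_j}(g',l_j')$.

Replace position $t$ by $k$ positions, each with public component $(g',\bot)$. At the $j$-th of them, $\tau_j$ acts and all other traces wait. The first step is the original one. For $j\ge2$, the step $(g',l_j)\xrightarrow{c_j}(g',l_j')$ exists by repeatability. No mark other than $\bot$ has been added or removed, so all values of $\mathsf{mark}$ are unchanged. The result is a run with one shared position fewer.

The word and last state of $\tau$ are unchanged, and its erasure has only gained repetitions of a state. Since $b$ is stutter-invariant, $\tau$ still fails. Repeating the construction gives an interleaved run. The last claim of the theorem is the case $K=\varnothing$ together with the second part of Theorem 4.2. ∎

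## C Proofs of Section 6

Throughout this appendix and the next, $K=\varnothing$, and we omit marks.

*Proof of Proposition 6.1.* In an interleaved run, at most one thread is between acquiring and releasing the lock. It therefore reads the value $1$ that it has written.

In a ghost extension, let two traces enter with the same computation. Let them act at the same positions and make the same choices, up to and including the acquisition of the lock. Then let them act one at a time. The first executes $x{:=}1$. The second executes $x{:=}1$, $r{:=}x$, and $x{:=}0$. The first now reads $0$ and runs to termination. All these steps, and any inserted ones, exist in the extension by its definition. We obtain a run with a failing trace, and Theorem 4.2 excludes a proof. ∎

*Proof of Theorem 6.3.* The precondition consists of computations of length one, so all entries are $0$.

*Sufficiency.* Let $A$ be pumpable. The *type* of a trace is the pair of its last local state and its word. Whether a trace fails depends only on its type and the last global state. By Theorem 4.2, it suffices to prove the following claim. For every run $\rho$ and every $n\ge1$, some interleaved run has the same last global state and contains at least $n$ traces of each type in $\rho$.

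We use induction on the last position of $\rho$. If it is $0$, we copy every trace $n$ times with distinct owners. Otherwise, let $\rho^-$ be $\rho$ without its last position. Suppose the last step leads from $g$ to $g'$ and is performed by elementary transitions $\delta_1,\dots,\delta_k$, one for each acting trace. If $k=0$, the step is silent and the induction hypothesis suffices.

For $k\ge1$, there is a sequence over $\delta_1,\dots,\delta_k$ that leads the global state from $g$ to $g'$ and uses every index at least $n$ times:

- If $g=g'$, repeat each $\delta_j$ exactly $n$ times.
- If the registers change, all $\delta_j$ are writes. Each leads from $g$ to $g'$ and from $g'$ to $g'$, so again repeat each $n$ times.
- If the object changes from $o$ to $o'$, all $\delta_j$ use actions containing $(o,o')$. Let $F$ be the set of these actions. Take a sequence from Definition 6.2 that contains each at least $kn$ times. Divide the occurrences of each action among the indices that use it, giving at least $n$ to each.

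Let $N$ be the length of the sequence. Apply the induction hypothesis to $\rho^-$ and $N+n$. Extend the resulting run by the sequence. For each occurrence of $\delta_j$, use a trace that has not yet moved in this extension and has the type that the $j$-th acting trace has in $\rho^-$. This creates at least $n$ traces of each new type and leaves at least $n$ traces of each old type.

*Necessity.* Let $o,o',F,n$ violate Definition 6.2. Use registers $x_{\alpha,j}$ for $\alpha\in F$ and $1\le j\le n$. Initially they are $0$ and the object is in state $o$. The code is

$$\sum_{\alpha\in F,\;1\le j\le n}\big(\alpha;\;x_{\alpha,j}{:=}1\big).$$

The postcondition says that the object is not in state $o'$ or some register is $0$.

Each thread sets at most one register. An interleaved run that violates the postcondition would thus lead the object from $o$ to $o'$ by actions from $F$, using each at least $n$ times. There is no such sequence, so the triple is valid. However, $n|F|$ traces can share one step from $o$ to $o'$ and then set all registers. This run contains a failing trace, so the triple is not provable. ∎

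*Proof of Proposition 6.4.* Now and past predicates are closed under inserting a state anywhere before the last one. Unions and intersections preserve this property. So does $*$: insert the state into one factor and its unit into the other.

Suppose that a proof of the stated form exists. Let $u$ and $v$ be the predicates after the assumptions in chains for the third and fourth branch of `race`. Write global states as triples $xyz$, with $r=0$ throughout. By Lemma A.2,

$$000\cdot100\cdot100\cdot110\in u,\qquad 000\cdot010\cdot010\cdot110\in v.$$

By insertion, both predicates contain $000\cdot100\cdot100\cdot010\cdot010\cdot110$. The pair $(u,\,z{:=}1)$ is covered, so (I2) shows that $v$ contains the extension of this computation by $111$. Executing $r{:=}z$ from there yields $r=1$. This contradicts the chain condition and the postcondition. ∎

## D Proofs of Section 7

*Proof of Theorem 7.1.* By Theorem 4.2, we must show that the existence of a run with a failing trace is NP-complete.

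*Runs as walks.* Guess the first and last global states $g_{\mathrm{in}}$ and $g_{\mathrm{out}}$. An *edge* is an element of $G\times G$. It is *proper* if its two components differ.

Let $T$ consist of the edge sequences $(g_1,g_1')\cdots(g_k,g_k')$ for which there are a word $c_1\cdots c_k\in\mathsf{Pre}(\mathtt{st})$ and local states $l_0,\dots,l_k$ with

$$(g_{\mathrm{in}},l_0)\in p\qquad\text{and}\qquad (g_j,l_{j-1})\xrightarrow{c_j}(g_j',l_j)\quad\text{for }1\le j\le k.$$

Consecutive edges need not meet, since other threads may move between them. Define $B$ in the same way, but require $c_1\cdots c_k\in\mathsf{Lang}(\mathtt{st})$ and $(g_{\mathrm{out}},l_k)\notin q$. Taking the product of the pushdown rules with a finite automaton for the code gives pushdown automata of polynomial size for $T$ and $B$.

A run from $g_{\mathrm{in}}$ to $g_{\mathrm{out}}$ with a failing trace exists if and only if there is a walk $e_1\cdots e_n$ between these states such that:

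1. if $e_t$ is the first occurrence of a proper edge, then $ue_t\in T$ for some subsequence $u$ of $e_1\cdots e_{t-1}$;
2. some subsequence of the walk is in $B$.

Given a run, the subsequences are read off the positions at which its traces act. Conversely, each such subsequence defines a trace. A witness for the first occurrence of an edge also serves for every later occurrence. So we take one trace for each occurrence of a proper edge and one for condition 2, all with distinct owners.

*Certificates.* A *scheme* is a sequence $D_0,f_1,D_1,\dots,f_r,D_r$ with the following properties:

- each $D_k$ is a strongly connected graph on a subset of $G$, possibly a single vertex without edges;
- each $f_k$ is a proper edge from a vertex of $D_{k-1}$ to a vertex of $D_k$;
- $g_{\mathrm{in}}$ is a vertex of $D_0$, and $g_{\mathrm{out}}$ is a vertex of $D_r$;
- every proper edge of $D_k$ is among $f_1,\dots,f_k$.

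Writing $D_k$ also for its set of edges, let

$$U_k\triangleq D_0^*(f_1+\varepsilon)D_1^*\cdots(f_k+\varepsilon)D_k^*.$$

The scheme is *good* if $T\cap U_{k-1}f_k\ne\varnothing$ for $1\le k\le r$ and $B\cap U_r\ne\varnothing$. These are emptiness tests for products of pushdown and finite automata, which take polynomial time. We show that a walk satisfying conditions 1 and 2 exists if and only if there is a good scheme with $r<|G|^3$.

Given the walk, cut it at the first occurrences of proper edges. This leaves at most $|G|^2$ segments. For each segment, consider the graph formed by its vertices and edges. The segment never returns to a strongly connected component that it has left. Cutting at the edges between components therefore leaves at most $|G|$ pieces per segment.

Let $f_1,\dots,f_r$ be all cut edges in order, and let $D_0,\dots,D_r$ be the components containing the pieces. A proper edge of $D_k$ occurs inside a segment, so its first occurrence is a cut before that segment. We thus have a scheme with $r<|G|^3$. Every subsequence of the walk before the cut $f_k$ lies in $U_{k-1}$, and every subsequence of the whole walk lies in $U_r$. Condition 1, applied to the first occurrence of $f_k$, and condition 2 show that the scheme is good.

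Conversely, take a good scheme. Choose a word from each of its $r+1$ intersections, and let $N$ bound their lengths. Build a walk from $g_{\mathrm{in}}$ as follows. On arriving in $D_k$, repeat $N$ times a closed walk that uses all edges of $D_k$. Then move within $D_k$ to the source of $f_{k+1}$ and take that edge, or move to $g_{\mathrm{out}}$ if $k=r$.

Every word over $D_k$ of length at most $N$ is a subsequence of the part spent in $D_k$. The chosen word of $B$ therefore gives condition 2. By the last property of schemes, the first occurrence of any proper edge is at the position of some $f_k$. The chosen word of $T\cap U_{k-1}f_k$ then gives condition 1. This proves membership in NP.

*Hardness.* Take a CNF formula with variables $x_1,\dots,x_m$ and $k\ge1$ clauses. The global states are $s$, the pairs $(j,v)$ with $1\le j\le m$ and $v\in\{0,1\}$, and $C_0,\dots,C_k$. Layer $0$ is $\{s\}$, layer $j$ is $\{(j,0),(j,1)\}$, and layer $m+1$ is $\{C_0\}$. Let $[g\to g']$ be the command that changes the global state from $g$ to $g'$ and blocks elsewhere. The code is the choice among:

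- all commands $[g\to g']$ from one layer to the next;
- all sequences $[(j,v)\to(j,v)];\,[C_{t-1}\to C_t]$ such that $x_j=v$ satisfies clause $t$.

The initial global state is $s$, and the postcondition excludes $C_k$.

A run that reaches $C_k$ visits exactly one state of each layer and so defines an assignment. A trace that moves from $C_{t-1}$ to $C_t$ has observed a literal of this assignment that satisfies clause $t$. Hence the formula is satisfiable. Conversely, a satisfying assignment gives a run to $C_k$ with one observing trace per clause. The trace that takes the last step has terminated and fails. ∎
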